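# A Least-Squares Proof of Correctness for Cluster-Based Personalized Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the correctness theorem for the personalized search algorithm PSP of [Lee and Borodin 09]. The algorithm solves a least-squares problem, and any approximate solution of that problem yields approximately correct authority values. No perturbation theory for pseudoinverses or singular subspaces is therefore needed. We weaken the hypotheses, which as printed cannot hold simultaneously, and we make explicit what the $O(1)$ error bound depends on. Two examples show that this dependence is unavoidable.

## 1. Introduction

A programmer and a zoologist who both search for "python" hope to see different pages. The PSP algorithm of [Lee and Borodin 09] serves both by working with clusters of pages. It estimates how authoritative each cluster is for the query and how much the user likes it, and then reweights an existing page ranking accordingly. The main theorem of that paper, Theorem 8.1, bounds the relative error of the result in a generative model adapted from [Achlioptas et al. 01].

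We reprove this theorem from one observation. PSP looks for a combination of clusters that behaves like a perfect hub for the query. It does not matter how close that combination is to the ideal one. All that matters is that it nearly satisfies the same linear equations, and a least-squares solution does so by definition.

The paper provides:

- A complete proof (Section 9) whose only nontrivial outside ingredients are Weyl's inequality and the standard bound on the norm of a random matrix.
- An explicit error bound under weaker hypotheses (Theorem 6.1), from which the original statement follows (Corollary 6.2).
- Examples showing that the quantities in this bound cannot be omitted (Section 7).

## 2. Motivation

Besides the length of its proof, there are two reasons to revisit the theorem.

- *The hypotheses.* With $k$ concepts, $m$ clusters, and $l$ terms, the theorem assumes $l=O(m)$ and $m=O(k)$, yet it asks for a query with $\omega(k)$ nonzero terms. Read literally, it is vacuously true. We make no use of this. One can restore its content by counting query terms with multiplicity. One can also drop $m=O(k)$ and measure the query by its squared Euclidean norm, as the original proof does. We cover both readings.
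- *The constant.* The original proof absorbs into $O(1)$ two ratios, one determined by the generic ranks and one by the preferences. Since the first is at least the square root of the number of pages, it is worth having a bound in which nothing of this kind is hidden.

## 3. Preliminaries

Vectors are columns, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $X$, let $\sigma_i(X)$ be its $i$th-largest singular value (zero beyond the rank), and put $r_i(X)=\sigma_1(X)/\sigma_i(X)$. Write $X_i$ for its rank-$i$ SVD truncation and $X^+$ for its pseudoinverse.

Asymptotic notation refers to a sequence of instances in which $m$ either tends to infinity or stays bounded. "With high probability" means with probability tending to $1$.

We use two textbook facts.

**Weyl's inequality** [Golub and Van Loan 13, Corollary 8.6.2]. *For matrices of equal size, $|\sigma_i(\overline X)-\sigma_i(X)|\le\|\overline X-X\|$ for all $i$.*

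Since $\|\overline X_i-\overline X\|=\sigma_{i+1}(\overline X)$, it follows that
$$\|\overline X_i-X\|\le 2\|\overline X-X\|\qquad\text{whenever } i\ge\operatorname{rank}X. \tag{3.1}$$

**Norm of a random matrix** [Vershynin 18, Theorem 4.4.5]. *There is an absolute constant $C$ such that if the entries of a $d_1\times d_2$ matrix $E$ are independent, have mean zero, and are at most $b$ in absolute value, then for every $x>0$,*
$$\Pr\big[\|E\|>Cb(\sqrt{d_1}+\sqrt{d_2}+x)\big]\le 2e^{-x^2}. \tag{3.2}$$

## 4. Previous Proofs

### 4.1. Perturbing the Pseudoinverse

The only earlier proof we know is the one in [Lee and Borodin 09, Section 11], which follows [Achlioptas et al. 01]. It writes the query, the pseudoinverse, the link matrix, and the term matrix each as an ideal value plus an error, expands the product, and estimates the pieces. It has fifteen claims and lemmas. For three of them, including the perturbation bound for the pseudoinverse, the reader is sent to similar arguments in [Achlioptas et al. 01].

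We keep three ingredients from these papers and prove each below: the ideal hub $u$ of Claim 9.1, the fact that only $O(k)$ dimensions of query noise matter, and the form of the lower bound (9.3).

Two steps have to be replaced. Lemma 11.8 of [Lee and Borodin 09] asserts that $\|Xy\|\ge\sigma_k(X)\|y\|$ for all $y$, which can fail when $X$ has more than $k$ columns. Claim 11.6 there places $u$ in the column space of the link matrix, which is impossible when the matrix $A^TH$ (see Section 5) is invertible. In both places we use nonnegativity instead.

### 4.2. Other Related Analyses

In [Hamm and Huang 21], products of the shape computed by PSP are studied as noisy CUR decompositions. The bound there for a rank-truncated middle factor (Theorem 4.6) uses the pseudoinverse perturbation theory of [Stewart 77].

In [Agarwal et al. 20], the same kind of estimator appears as principal component regression with noisy covariates. The least-squares viewpoint is standard in that area. The "subspace inclusion" assumption of that paper is the property behind the second half of our Claim 9.1.

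We claim no novelty for these ideas. Our point is that, together with nonnegativity, they give the whole PSP theorem directly.

## 5. The Generative Model and the PSP Algorithm

### 5.1. The Generative Model

There are $n$ pages and $m$ nonempty, possibly overlapping clusters. Let $Z\in\{0,1\}^{n\times m}$ be the membership matrix, and let $c$ be the size of the smallest cluster. The remaining data are weights or expected counts, and so are entrywise nonnegative:

- the authority and hub matrices $A,H\in\mathbb R^{m\times k}$;
- the term matrices $S_A,S_H\in\mathbb R^{l\times k}$;
- the query topic $v\in\mathbb R^k$, the term preferences $p\in\mathbb R^l$, and the generic ranks $R\in\mathbb R^n$.

The expected links, term counts, and query (which carry tildes in the original) are
$$W=HA^T,\qquad S=AS_A^T+HS_H^T,\qquad q=S_Hv .$$
The algorithm sees *instantiations* $\overline W,\overline S,\overline q$. By this we mean that the entries of $\overline W-W$, $\overline S-S$, and $\overline q-q$ are independent, have mean zero, and are bounded in absolute value by a constant $b$. Independence is implicit in Claims 11.9 and 11.10 of the original. Put
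$$M=[W^T\mid S],\qquad \overline M=[\overline W^T\mid\overline S],\qquad q'=\begin{bmatrix}0^m\\ q\end{bmatrix},\qquad \overline q'=\begin{bmatrix}0^m\\ \overline q\end{bmatrix}.$$

The correct cluster authorities, cluster preferences, and page ranks are
$$a=Av,\qquad \tilde P=Sp,\qquad V_{\rm expected}=\operatorname{diag}(R)\,Z\operatorname{diag}(\tilde P)\,a .$$
Like the original proof, which divides by their smallest entries, we take $R$ and $\tilde P$ to be positive.

### 5.2. The PSP Algorithm

**Preprocessing Step.** Let $r$ be the largest index with $\sigma_r(\overline M)-\sigma_{r+1}(\overline M)\ge\tau_M$. Choose $t$ from $\overline W$ and $s$ from $\overline S$ in the same way, with thresholds $\tau_W$ and $\tau_S$.

The thresholds are $\omega(\sqrt m)$. When $l=O(m)$ and $m=O(k)$, this is the original requirement at every index from $k$ on. They must also be low enough to detect the signal, so we take $\tau_M\le\sigma_{2k}(M)/2$ and $\tau_W\le\sigma_k(W)/2$. Hypothesis (H2) below leaves room for this. Our results hold however $s$ is chosen.

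**Query Step.** Compute
$$\hat u=(\overline M_r^{\,+})^T\,\overline q',\qquad \hat a=\overline W_t^{\,T}\hat u,\qquad P=\overline S_s\,p .$$

**Final Ranking.** Output $V_{\rm PSP}=\operatorname{diag}(R)\,Z\operatorname{diag}(P)\,\hat a$.

## 6. The Correctness of the PSP Algorithm

Define
$$\delta=\frac{\|P-\tilde P\|_\infty}{\min\tilde P},\qquad
\kappa=\frac{\max R}{\min R}\cdot\frac{\sigma_k(Z)}{\sqrt c}\cdot\left(\frac{\max\tilde P}{\min\tilde P}+\delta\right).$$
Thus $\delta$ is the relative error in the preferences, and $\kappa$ measures how uneven the ranks, cluster sizes, and preferences are.

**Theorem 6.1.** *Suppose that*

- (H1) $\|q\|^2=\omega\big(k\,r_k(W)^2\,r_{2k}(M)^2\,r_k(Z)^2\big)$;
- (H2) $\sigma_k(W)=\omega\big(r_{2k}(M)\,r_k(Z)\sqrt m\big)$ *and* $\sigma_{2k}(M)=\omega\big(r_k(W)\,r_{2k}(M)\,r_k(Z)\sqrt m\big)$;
- (H3) $l=O(m)$.

*Then with high probability,*
$$\frac{\|\hat a-a\|}{\|a\|}=\frac{o(1)}{r_k(Z)}\qquad\text{and}\qquad
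\frac{\|V_{\rm PSP}-V_{\rm expected}\|}{\|V_{\rm expected}\|}\le\delta+o(1)\,\kappa . \tag{6.1}$$
*Moreover,*
$$\delta=O\!\left(\frac{\sqrt m\,\|p\|}{\min\tilde P}\right)\ \text{ if } s\ge\operatorname{rank}S,\qquad
\delta=O\!\left(\frac{\sqrt m\,\|p\|+\|\tilde P\|}{\min\tilde P}\right)\ \text{ for every } s. \tag{6.2}$$
*The implied constants do not depend on $R$, $p$, or $Z$.*

In particular, if $\kappa$ is bounded, the relative error is $O(1)$. If also $\delta=o(1)$, it is $o(1)$. The proof is in Section 9.

We now recover Theorem 8.1 of [Lee and Borodin 09]. The two ratios that its proof absorbs into $O(1)$, at the start of Section 11 and in Claims 11.12–11.15, are
$$K_R=\frac{\|R\|}{\min R},\qquad K_P=\frac{\max\tilde P+\max p}{\min\tilde P}.$$

**Corollary 6.2.** *Suppose that*

1. *$\overline q$ has $\omega\big(k\,r_k(W)^2r_{2k}(M)^2r_k(Z)\big)$ terms, counted with multiplicity;*
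2. *(H2) holds;*
3. *$l=O(m)$ and $m=O(k)$.*

*In the first two conditions, $\overline W,\overline M$ may be used in place of $W,M$. Then with high probability the relative error of $V_{\rm PSP}$ is $O(1)$, with a constant that depends on $R$, $p$, and $Z$ only through $K_R$ and $K_P$.*

**Proof.** With high probability $\|\overline M-M\|=O(\sqrt m)$ (see Section 9). By Weyl's inequality and condition 2, adding or removing the bars therefore changes each singular value concerned by a factor $1+o(1)$.

Since $l=O(k)$, condition 1 gives $\|q\|_1\ge\|\overline q\|_1-bl=(1-o(1))\|\overline q\|_1$. Hence
$$\|q\|^2\ge\|q\|_1^2/l=\omega\big(k\,r_k(W)^4r_{2k}(M)^4r_k(Z)^2\big),$$
and Theorem 6.1 applies.

Finally, $K_R^2\ge n\ge\operatorname{rank}Z\ge k$. Thus $m$, $l$, and $\sigma_k(Z)^2\le nm/k$ are all $O(K_R^2)$. It follows that $\delta=O(K_R^2K_P)$ and $\kappa=O(K_R^4K_P)$. □

The original statement does not specify how its constant depends on $K_R$ and $K_P$. The original calculation arrives at their product, a form that we do not claim. That calculation applies Lemma 11.8 to $Z$, and it drops a factor $\sqrt m$ in the course of Claims 11.12 and 11.13. When the lemma does hold for $Z$, testing it on coordinate vectors gives $\sigma_k(Z)\le\sqrt c$, so the middle factor of $\kappa$ disappears.

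## 7. Examples

The examples explain the shape of Theorem 6.1. They are not used in its proof.

### 7.1. Each Factor of $\kappa$ Is Needed

Let $k=2$, $m=4$, $l=3$, and $L\to\infty$. Take all thresholds equal to $L$, and let
$$A=L\begin{bmatrix}I\\0\end{bmatrix},\quad H=L\begin{bmatrix}0\\I\end{bmatrix},\quad S_A=S_H=LB,\quad B=\begin{bmatrix}1&0\\1&1\\0&1\end{bmatrix},\quad v=\begin{bmatrix}1\\0\end{bmatrix}.$$
The only noise is a random sign in $\overline q=(L,L\pm1,0)^T$. Then $a=(L,0,0,0)^T$, while the first two entries of $\hat a$ are $B^+\overline q=(L\pm\frac13,\pm\frac13)^T$.

Let $0<\alpha,\theta\le1$. Taking $p=(\theta,0,1)^T/L^2$ gives $P=\tilde P=(\theta,1,\theta,1)^T$. Use disjoint clusters. The first has $L$ pages of generic rank $\alpha$, and each of the others has $L'\ge L$ pages of generic rank $1$.

Then $r_2(Z)=1$, and the hypotheses of Corollary 6.2 hold, as do the rank conditions of the original statement. The second cluster alone gives relative error at least
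$$\frac{\sqrt{L'}/3}{\alpha\theta L^{3/2}}=\frac{\kappa}{3L}.$$
Any one of $1/\alpha$, $L'/L$, and $1/\theta$ can make this unbounded. So the $O(1)$ cannot be an absolute constant.

### 7.2. The Factor $\sqrt m$ Is Needed

Let $k=2$ and $l=3$. Use constant $R$, disjoint clusters of size $m$, and thresholds $\sqrt{Lm}$. With $e_i$ the coordinate vectors and $\mathbf 1$ the all-ones vector, put
$$A=L[e_1+e_2\mid e_3],\qquad H=[\sqrt m\,e_1\mid\mathbf 1-e_1],\qquad S_A=0,\qquad S_H=[x\mid y],$$
where $x=(L,0,1/\sqrt m)^T$ and $y=(L,L,1)^T$. Take $v=(1,0)^T$ and $p=(0,0,1)^T$, so that $\tilde P=\mathbf 1$ and $K_P=2$. The only noise is an independent random sign added to each $S_{j2}$ with $j\ge2$. All nonzero singular values of $W$, $M$, and $S$ are $\Theta(L\sqrt m)$, so $s=2=\operatorname{rank}S$ for large $L$.

Fix a large $L$ and let $m\to\infty$. Then $\overline S^T\overline S/m$ tends in probability to $\operatorname{diag}(L^2,1,0)+yy^T$. An eigenvector of this limit with a zero entry would be orthogonal to $y$. It would then be an eigenvector of the diagonal part, hence a coordinate vector, and no coordinate vector is orthogonal to $y$. So no eigenvector has a zero entry, and consequently the eigenvalues are simple.

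The last right singular vector $w$ of $\overline S$ therefore has entries bounded away from zero, and
$$P_1=1-(L\sqrt m\,w_1+w_3)\,w_3$$
has order $\sqrt m$.

Now let $L\to\infty$ slowly enough. Then (H1)–(H3) hold, $a=L(e_1+e_2)$, and $\hat a_1=(1+o(1))L$ by (6.1). With high probability the relative error of $V_{\rm PSP}$ is at least $m^{1/2-o(1)}$, while Theorem 6.1 bounds it by $O(\sqrt m)$.

## 8. Conclusion

PSP is correct because a small residual forces a small error in the authority values, and least squares makes the residual small. The resulting inequality (9.4) has three terms, one for each growth condition in (H1) and (H2). Personalization then costs only the explicit quantities $\delta$ and $\kappa$.

## 9. Appendix: Proof of Theorem 6.1

Write $\sigma=\sigma_{2k}(M)$ and $\eta=\|\overline M-M\|$. Note that $\eta$ also bounds $\|\overline W-W\|$ and $\|\overline S-S\|$.

Let $U$ be the span of the $2k$ columns of $A$ and $H$. It contains the columns of $W$ and of $M$. Since $\sigma>0$, the $2k$ columns are linearly independent, $U$ is the column space of $M$, and $W$ has rank $k$.

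**The Noise.** With high probability $\eta=O(\sqrt m)$. This follows from (H3) and (3.2) with $x=\sqrt m$, and it is trivial if $m$ is bounded.

By Weyl's inequality, the gap of $\overline M$ at index $2k$ is at least $\sigma-2\eta\ge\tau_M$, and all later gaps are at most $\eta<\tau_M$. So $r=2k$, and in the same way $t=k$. Put $N=\overline M_{2k}$. By (3.1) and Weyl's inequality,
$$\|N-M\|\le2\eta,\qquad\|\overline W_k-W\|\le2\eta,\qquad\|N^+\|\le2/\sigma. \tag{9.1}$$

Let $\Pi=N^+N$ be the orthogonal projection onto the row space of $N$, and let $f=\Pi(\overline q'-q')$. The query is independent of $\Pi$, so
$$\mathbb E\big[\|f\|^2\mid\Pi\big]=\sum_i\Pi_{ii}\operatorname{Var}(\overline q'_i)\le2kb^2 .$$
By Markov's inequality and (H1), with high probability
$$\frac{\|f\|}{\|q\|}=\frac{o(1)}{r_k(W)\,r_{2k}(M)\,r_k(Z)}. \tag{9.2}$$
The rest of the proof is deterministic.

**Claim 9.1.** *There is a vector $u$ with $M^Tu=q'$ and $\|u\|\le\|q\|/\sigma$. Moreover, every $y\in\mathbb R^m$ satisfies*
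$$\|W^Ty-a\|\le\frac{\sigma_1(W)}{\sigma}\,\|M^Ty-q'\| .$$

**Proof.** By linear independence, some $u\in U$ has $A^Tu=0$ and $H^Tu=v$. Then $Wu=0$ and $S^Tu=q$, so $M^Tu=q'$. Also $W^Tu=a$. Every $z\in U$ satisfies $\|M^Tz\|\ge\sigma\|z\|$, which bounds $\|u\|$.

Given $y$, let $z$ be the orthogonal projection of $y-u$ onto $U$. Then $W^Ty-a=W^Tz$ has norm at most $\sigma_1(W)\|z\|$, while $M^Ty-q'=M^Tz$ has norm at least $\sigma\|z\|$. □

**Lower Bound.** Choose $w$ in the column space of $H$ with $H^Tw=v$. This is also the column space of $W$, and $a=W^Tw$, so $\|a\|\ge\sigma_k(W)\|w\|$.

On the other hand, $q=S_HH^Tw$, and $0\le S_HH^T\le S^T$ entrywise. Taking absolute values entrywise gives $|q|\le S^T|w|$, so $\|q\|\le\|S\|\,\|w\|\le\sigma_1(M)\|w\|$. Therefore
$$\|a\|\ge\frac{\sigma_k(W)}{\sigma_1(M)}\,\|q\|. \tag{9.3}$$

**Upper Bound.** We have $\hat u=(N^+)^T\Pi\overline q'$ and $N^T\hat u=\Pi\overline q'=\Pi q'+f$. By (9.1) and (9.2), $\|\hat u\|\le3\|q\|/\sigma$.

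The vector $\Pi q'$ is the point of the row space of $N$ nearest to $q'$, and $N^Tu$ lies in that space. Hence
$$\|\Pi q'-q'\|\le\|N^Tu-M^Tu\|\le2\eta\|u\| .$$
The residual of $\hat u$ is therefore small:
$$\|M^T\hat u-q'\|\le\|(M-N)^T\hat u\|+\|\Pi q'-q'\|+\|f\|\le\frac{8\eta\|q\|}{\sigma}+\|f\| .$$
By Claim 9.1,
$$\|\hat a-a\|\le\|(\overline W_k-W)^T\hat u\|+\|W^T\hat u-a\|
\le\frac{6\eta\|q\|}{\sigma}+\frac{\sigma_1(W)}{\sigma}\left(\frac{8\eta\|q\|}{\sigma}+\|f\|\right).$$
Dividing by (9.3) gives
$$\frac{\|\hat a-a\|}{\|a\|}\le\frac{6\,r_{2k}(M)\,\eta}{\sigma_k(W)}+\frac{8\,r_k(W)\,r_{2k}(M)\,\eta}{\sigma_{2k}(M)}+r_k(W)\,r_{2k}(M)\frac{\|f\|}{\|q\|}. \tag{9.4}$$
By (H2) and (9.2), each term is $o(1)/r_k(Z)$. This is the first half of (6.1).

**Personalization.** Write
$$V_{\rm PSP}-V_{\rm expected}=\operatorname{diag}(R)Z\operatorname{diag}(P-\tilde P)\,a+\operatorname{diag}(R)Z\operatorname{diag}(P)(\hat a-a).$$
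Since $R$, $Z$, and $a$ are nonnegative, the first summand is bounded entrywise in absolute value by $\delta V_{\rm expected}$. The second has norm at most
$$\max R\cdot\sigma_1(Z)\,\|P\|_\infty\|\hat a-a\|\le o(1)\cdot\max R\cdot\sigma_k(Z)\,(\max\tilde P+\delta\min\tilde P)\,\|a\| .$$
The matrix $Z^TZ$ is nonnegative with diagonal entries at least $c$, so
$$\|V_{\rm expected}\|\ge\min R\cdot\min\tilde P\cdot\|Za\|\ge\min R\cdot\min\tilde P\cdot\sqrt c\,\|a\| .$$
Together these give the second half of (6.1).

It remains to bound $\delta$. If $s\ge\operatorname{rank}S$, then (3.1) gives $\|P-\tilde P\|\le2\eta\|p\|$. For any $s$, we have $\overline S_s=Q\overline S$ for an orthogonal projection $Q$, so
$$\|P-\tilde P\|=\|Q(\overline S-S)p-(I-Q)\tilde P\|\le\eta\|p\|+\|\tilde P\| .$$
This proves (6.2). □
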